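# A Short Proof of the Sample Theorem for Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the end-to-end guarantee of Jiao, Ma, Sun, Wang and Wang (2025) for Distribution Matching (DM), a method of self-supervised transfer learning. The proof rests on a counting argument: $K$ concentrated classes can cover $K$ separated reference centers only by taking one each. This makes the misclassification bound linear in the loss, so two simple grid estimates suffice to reach the claimed rate. The theorem is false as printed, as we show by an example. We therefore prove it with an invariance hypothesis of the kind its authors have since added, and with the network constraints that their argument uses implicitly. In this form we obtain its whole conclusion, with better dependence on the distribution shift and the labeled sample size, no assumption on the transport plan, and a critic whose size may stay fixed.

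# 1 Introduction

Self-supervised learning trains an encoder on unlabeled images so that a classifier can later be fitted from a few labels. The encoder is asked to give similar representations to different augmented views of one image. A constant map does this perfectly, so a second requirement is needed. In DM, the distribution of the representations must also be close, in Mallows' (Wasserstein) distance, to a reference distribution made of separated parts.

The main result of Jiao et al. (2025), their Theorem 2, bounds the downstream error of the trained encoder. Its proof decomposes an optimal coupling to separate the class means, and then converts their separation into accuracy. The conversion loses a root of the loss. The loss must therefore be estimated sharply, using symmetrization, vector contraction, chaining, VC-dimension bounds and deep approximation theorems for both the encoder and the critic.

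Yet alignment already gathers each class into a small cluster, and there are exactly as many clusters as reference centers. **Is it enough to check that no center is left empty?** We show that it is.

## 1.1 Contributions

- We prove a population theorem from $K$ bump functions and the pigeonhole principle. It involves no coupling and no population class means.
- We deduce the sample theorem with a self-contained argument. The only probabilistic inequalities used are those of Markov, Chebyshev and Cauchy–Schwarz. The exponent $\min\{\frac1{2d+4},\frac\alpha4,\frac\beta4\}$ improves to $\min\{\frac1{2d+4},\alpha,\beta\}$.
- We give a counterexample to the printed statement, so no proof of it can avoid a correction. Section 3.2 lists our changes.

## 1.2 Related works

The notion of $(\sigma,\delta)$-augmentation is due to Huang et al. (2023). So are two steps that we reuse: discarding poorly aligned images by Markov's inequality, and linking the remaining images of a class through nearby views. Duan et al. (2024) and Jiao et al. (2025) carry that analysis to the sample level.

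A revision of the latter paper (Jiao et al., 2026a) assumes an augmentation-invariant map, as we do. It also assumes a bound on the mass that an optimal coupling sends to unmatched parts, and lets the critic grow with the encoder. Our comparison with the revision concerns only these features, and numbered citations refer to the 2025 text. Jiao et al. (2026b) use a similar coupling assumption for a flow-based variant and obtain a population bound in the square root of the loss.

Galanti et al. (2022) explain few-shot accuracy by the concentration of classes. Counting clusters against centers is familiar from the analysis of $k$-means, but we have not seen it used for DM. Our two grid estimates are known, and we prove them for completeness. Lemma 3 is a one-scale form of an argument of Dudley (1969). Lemma 4 uses the piecewise linear interpolant of Yarotsky (2018) and Hong and Kratsios (2024). We write it by the rounding formula for the Lovász (1983) extension and lay out the network as in Daubechies et al. (2019).

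# 2 Methodology

Write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. We use Mallows' distance only in its dual form,
$$\mathcal W(\mu,\nu)=\sup_{h\ 1\text{-Lipschitz}}\int h\,d(\mu-\nu).$$
The notations $a\lesssim b$ and $a=\mathcal O(b)$ both mean $a\le Cb$. Constants may depend on the fixed parameters $d,d^*,K,p,M,Q,R,\lambda,L,L_1,L_2,B_1,B_2$ and $w_1,\dots,w_K$ introduced below, and on nothing else.

Images lie in $[0,1]^d$. A target pair $(X,Y)$ has class probabilities $p_T(k)\ge p>0$ and class-conditional laws $\mathbb P_T(k)$, for $1\le k\le K$. The law of $X$ is $\mathbb P_T$. The source law is a mixture $\mathbb P_S=\sum_kp_S(k)\mathbb P_S(k)$ of latent classes. The shift between the domains is measured by
$$\epsilon_1=\max_k\mathcal W(\mathbb P_S(k),\mathbb P_T(k)),\qquad \epsilon_2=\max_k|p_S(k)-p_T(k)|.$$

## 2.1 Distribution Matching

Let $\mathcal A$ be a finite set of maps of the cube to itself, containing the identity. The points $A(x)$, $A\in\mathcal A$, are the *views* of $x$.

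Let $2\le K\le d^*\le d$, and fix orthonormal vectors $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^{d^*}$. The reference distribution $\mathbb P_{\mathcal R}$ is the law of
$$\mathcal R=R\,\frac{\mathbf c_{\mathcal C}+\epsilon\mathbf u}{\|\mathbf c_{\mathcal C}+\epsilon\mathbf u\|}.$$
Here $\epsilon\ge0$, the index $\mathcal C$ equals $j$ with probability $w_j>0$, and $\mathbf u$ is independent and uniform on the unit sphere. As in the theory of Jiao et al., there are as many parts as classes.

For an encoder $f:[0,1]^d\to\mathbb R^{d^*}$, a critic $g:\mathbb R^{d^*}\to\mathbb R$ and a weight $\lambda>0$, put
$$H_g(z,z')=\|z-z'\|^2-\tfrac\lambda2\{g(z)+g(z')\},$$
$$\mathcal L(f,g)=\mathbb E\,H_g\big(f(A_1(X_S)),f(A_2(X_S))\big)+\lambda\,\mathbb E\,g(\mathcal R),\tag{1}$$
where $X_S\sim\mathbb P_S$ and $A_1,A_2$ are uniform on $\mathcal A$, all independent. The DM loss $\mathcal L(f)$ is the supremum of (1) over 1-Lipschitz $g$. It equals the alignment loss $\mathcal L(f,0)$ plus $\lambda$ times the distance from the law of $f(A_1(X_S))$ to $\mathbb P_{\mathcal R}$.

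Let $\mathcal F$ be the class of $L$-Lipschitz encoders with $\|f\|\le R$ pointwise, and set $\mathcal L^*=\inf_{\mathcal F}\mathcal L$. Jiao et al. require $\|f\|=R$, so $\mathcal L^*$ is at most their optimal loss.

The empirical loss $\widehat{\mathcal L}(f,g)$ replaces the two expectations in (1) by averages over $n_S$ independent pairs of views and $n_S$ independent reference draws. The trained encoder is a measurable choice of
$$\hat f\in\arg\min_{f\in\widehat{\mathcal F}}\ \sup_{g\in\widehat{\mathcal G}}\widehat{\mathcal L}(f,g).$$
The classes $\widehat{\mathcal F}$ and $\widehat{\mathcal G}$ consist, for $i=1$ and $i=2$ respectively, of the ReLU networks with width at most $W_i$, at most $D_i$ hidden layers, output coordinates bounded by $B_i$, and Lipschitz constant at most $L_i$ on their domain. We assume throughout that
$$L_1\ge\sqrt d\,L,\quad L_2\ge1,\quad B_1,B_2\ge R,\quad W_1,D_1\ge C_0,\quad W_2\ge2d^*,\quad D_2\ge2,\tag{2}$$
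where $C_0=C_0(d,d^*)$ comes from Lemma 4.

Call an encoder *admissible* if it is $L_1$-Lipschitz and $\|f\|\le B:=\sqrt{d^*}B_1$. All members of $\mathcal F$ and $\widehat{\mathcal F}$ are admissible.

## 2.2 Transfer Learning

The labeled target sample is i.i.d. and independent of the source sample. We condition on its labels. Let $n_T(k)$ be the size of class $k$, and suppose $m=\min_kn_T(k)\ge1$. Draw two views of each labeled image, and let $\hat\mu_k$ be the average of $f$ over the views drawn from class $k$. The classifier and its error are
$$G_f(x)=\arg\max_k\ \hat\mu_k^\top f(x),\qquad \mathrm{Err}(G_f)=\mathbb P\{G_f(X)\ne Y\},$$
where ties go to the smaller index and $(X,Y)$ is a fresh target pair. We write $\mathbb E_S$ and $\mathbb E_T$ for expectations over the two samples.

# 3 Theoretical Guarantee

## 3.1 Population Theorem

**Assumption 1.** The set $\mathcal A$ has at most $M$ members, each $Q$-Lipschitz.

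Fix $r=R/80$. To detect whether the center $R\mathbf c_j$ is occupied, we use the critic
$$g_j(z)=\big(r-\|z-R\mathbf c_j\|_1\big)_+\big/\sqrt{d^*},\qquad1\le j\le K.$$
It is 1-Lipschitz, takes values in $[0,r]$, and vanishes when $\|z-R\mathbf c_j\|\ge r$. Since $|t|=t_++(-t)_+$, it is a network of width $2d^*$ with two hidden layers. Thus $\widehat{\mathcal G}$ contains $g_1,\dots,g_K$ and $g_0:=0$.

The direction of $\mathbf c_j+\epsilon\mathbf u$ lies almost surely on the shorter arc from $\mathbf c_j$ to $\mathbf u$. Hence $\|\mathcal R-R\mathbf c_j\|\le R\|\mathbf u-\mathbf c_j\|$ when $\mathcal C=j$, and for every $\epsilon$ and $1\le j\le K$,
$$\mathbb E\,g_j(\mathcal R)\ge\kappa:=\frac{\min_iw_i}{\sqrt{d^*}}\ \mathbb E\big(r-\sqrt{d^*}R\,\|\mathbf u-\mathbf c_1\|\big)_+>0.\tag{3}$$

Let $\mathcal L_T(f,g)$ be (1) with $\mathbb P_T$ in place of $\mathbb P_S$. The only part of the loss we need is
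$$\ell(f)=\max_{0\le j\le K}\mathcal L_T(f,g_j)\ \ge0.$$
Set $\Lambda=M^2/r^2$ and $\theta=r/(4B)$, and fix a constant $c_0>0$ so small that
$$c_0<\lambda\{\kappa-r(1+\Lambda)c_0\},\qquad(1+\Lambda)c_0\le p\theta/2.\tag{4}$$

**Definition 1.** The set $\mathcal A$ is a *$(\sigma,\delta)$-augmentation* if each class $k$ has a main part $\widetilde C_k$, with $\mathbb P_T(k)(\widetilde C_k)\ge\sigma$, in which any two images have views at distance at most $\delta$.

**Assumption 2.** The set $\mathcal A$ is a $(\sigma,\delta)$-augmentation with $1-\sigma\le c_0$ and $L_1\delta\le R/5$.

This holds eventually along any sequence with $\sigma_n\to1$ and $\delta_n\to0$.

Let $U_f$ be the set of images having two views whose representations are more than $r$ apart. Put $S_k=\widetilde C_k\setminus U_f$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $f$ be admissible. Then*
$$\mathbb P_T(U_f)\le\Lambda\ell(f),\qquad\mathbb P(X\notin S_Y)\le1-\sigma+\Lambda\ell(f).\tag{5}$$
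*If $\ell(f)\le c_0$, there is a permutation $\tau$ such that*
$$\|f(A(x))-R\mathbf c_{\tau(k)}\|\le R/4-r\quad\text{for all }k,\ x\in S_k,\ A\in\mathcal A.\tag{6}$$

The proof is in Appendix B. The clusters in (6) need not shrink as the loss decreases, so $r$ stays fixed. This is why the exceptional mass in (5) is linear in the loss.

## 3.2 Sample Theorem

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and put*
$$\rho=\mathcal L^*+(W_1D_1)^{-1/d}+n_S^{-1/(2d+2)}+\epsilon_1+\epsilon_2.$$
*With probability at least $1-C/m$ over the target sample,*
$$\mathbb E_S\,\mathrm{Err}(G_{\hat f})\le1-\sigma+C\rho.$$
*Moreover, $\mathbb E_T\mathbb E_S\,\mathrm{Err}(G_{\hat f})\le(1-\sigma)(1+C/m)+C\rho$.*

The proof is in Appendix C. By the last bound, one label per class suffices for consistency when $\sigma\to1$ and $\rho\to0$. Two further assumptions turn $\rho$ into a rate.

**Assumption 3.** For some $\alpha,\beta>0$, we have $\epsilon_1=\mathcal O(n_S^{-\alpha})$ and $\epsilon_2=\mathcal O(n_S^{-\beta})$.

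**Assumption 4.** There are maps $\varphi:[0,1]^d\to\mathbb R^{d^*}$ and $T:\mathbb R^{d^*}\to\mathbb R^{d^*}$ such that $T\circ\varphi$ is $L$-Lipschitz, $T(\varphi(X_S))\sim\mathbb P_{\mathcal R}$, and $\varphi(A(X_S))=\varphi(X_S)$ almost surely for every $A\in\mathcal A$.

**Corollary 1** (the sample theorem of Jiao et al., corrected). *Suppose Assumptions 1–4 hold for $\mathcal A=\mathcal A_{n_S}$ and all large $n_S$, and let $W_1D_1\gtrsim n_S^{d/(2d+4)}$. Then for all large $n_S$, with probability at least $1-\mathcal O(1/\min_kn_T(k))$,*
$$\mathbb E_S\,\mathrm{Err}(G_{\hat f})\le1-\sigma_{n_S}+\mathcal O\Big(n_S^{-\min\{\frac1{2d+4},\,\alpha,\,\beta\}}\Big).$$

The last constant also depends on those implicit in the hypotheses. Assumption 4 is used only to get $\mathcal L^*=0$, and $\mathcal L^*\lesssim n_S^{-1/(2d+4)}$ would do as well.

**Comparison with the printed statement.** Theorem 2 of Jiao et al. (2025) has five hypotheses.

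- **(J1)** Couple the representation and reference laws optimally, and match source classes to reference parts so as to capture the most mass. Then every matched pair has positive mass.
- **(J2)** The augmentations are $Q$-Lipschitz.
- **(J3)** $\mathcal A_n$ is a $(\sigma_n,\delta_n)$-augmentation with $\sigma_n\to1$ and $\delta_n\to0$.
- **(J4)** Assumption 3 holds.
- **(J5)** For some Lipschitz $\varphi$, the law of $\varphi(X_S)$ charges no set of Hausdorff dimension $d^*-1$, and its optimal transport map $T$ to $\mathbb P_{\mathcal R}$ is Lipschitz.

For $W_2D_2\lesssim W_1D_1\asymp n_S^{d/(2d+4)}$, it asserts the bound of Corollary 1 with exponent $\min\{\frac1{2d+4},\frac\alpha4,\frac\beta4\}$ and failure probability $\mathcal O(n_S^{-\min\{1/(d+2),\alpha\}})+\mathcal O(m^{-1/2})$. (The exponent of the network size is printed with a minus sign, but is positive in their Section C.4.)

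Corollary 1 implies this conclusion. It drops (J1), weakens (J3), and needs no upper bound on either network size. It adds two things.

1. **Invariance of $\varphi$.** Their Section C.5 derives $\mathcal L^*=0$ from (J5) by assigning the value $\varphi(x)$ to every view of $x$. This is not well defined when two images share a view, and Proposition 1 below shows that the theorem itself can then fail. Our Theorem 2 needs neither (J5) nor invariance.
2. **Explicit conventions.** Their network classes are printed without Lipschitz constraints. However, their Section C.6 applies a result about Lipschitz encoders to $\hat f$, and their Section C.3.2 bounds the critic error in only one direction unless the critics are Lipschitz. Their approximation step needs minimum sizes like those in (2), and their inequality (31) treats $M$ as a constant. We state these conditions openly.

We neither use nor reprove their intermediate bounds on class means and on the full loss $\mathcal L(\hat f)$.

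# 4 Examples

## 4.1 The Printed Statement Fails

**Proposition 1.** *There is a problem satisfying (J1)–(J5), with $\sigma_n=1$, $\delta_n=0$ and no shift, in which $\mathbb E_S\,\mathrm{Err}(G_{\hat f})\ge1/24$ for infinitely many $n_S$ and every target sample. This holds for any choice of network classes.*

*Proof.* Take $d=d^*=K=2$, $R=1$, $\epsilon=1/10$ and $w_1=w_2=1/2$. Let $V$ be uniform on $[0,1)$ and independent of $\mathcal R$. Put $Z=(1+V)\mathcal R$ and $X=(Z+(2,2))/4$, and use the law of $X$ in both domains. Let $\mathcal A_n$ consist of the identity and the zero map. For $i=1,2,3$, problem $i$ classifies $X$, in both domains, by the $i$-th binary digit of $V=\|Z\|-1$.

Conditions (J2)–(J4) hold, since all images share the view $0$. The $2\times2$ table of masses in (J1) has all margins $1/2$, so the better matching has two equal entries, each at least $1/4$. For (J5), take $\varphi(X)=Z$, which has a density because the angle of $\mathcal R$ has one. Projection onto the unit disk is 1-Lipschitz and sends $Z$ to $\mathcal R$. It is optimal because it moves $Z$ to the nearest point of the unit circle.

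Fix any encoder $f$ and one target sample for each problem. Classifier $i$ decides according to whether $b_i^\top f(x)\ge0$, for some $b_i\in\mathbb R^2$. There is a linear relation $\sum_ia_ib_i=0$ with some $a_i<0$. No $z$ satisfies $b_i^\top z\ge0$ for exactly those $i$ with $a_i\ge0$, since that would give $\sum_ia_ib_i^\top z>0$. So one of the eight equally likely label triples is never predicted, and the three errors sum to at least $1/8$.

The trained encoder is the same in all three problems. Hence, for each $n_S$, one problem has $\mathbb E_S\,\mathrm{Err}(G_{\hat f})\ge1/24$ for every target sample. Some problem does so infinitely often. ∎

## 4.2 The Corrected Hypotheses Can Be Met

Take identical domains with $Y=\mathcal C$. Let the first $d^*$ coordinates of $X$ be $(\mathcal R/R+\mathbf 1)/2$, and let the others be arbitrary noise. Let $\mathcal A$ consist of the identity and the map that sets the noise to zero.

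Assumption 4 holds with $\varphi$ the projection onto the first $d^*$ coordinates, $T(z)=R(2z-\mathbf 1)$ and $L=2R$. Since $\|\mathcal R/R-\mathbf c_Y\|\le2\epsilon$, the set $\mathcal A$ is a $(1,2\epsilon)$-augmentation. With $L_1=\sqrt dL$, all four assumptions hold whenever $\epsilon\le1/(20\sqrt d)$.

It matters here that Assumption 2 does not require $\delta\to0$. Without shift, Assumption 4 places mass $\sigma$ of $\mathbb P_{\mathcal R}$ in $K$ sets of diameter at most $L\delta$. For fixed $\epsilon>0$ the reference has no atoms, so this is incompatible with (J3).

# 5 Outlook

The counting argument needs as many reference parts as classes, whereas DM is trained in practice with more parts. An extension to that case without an assumption on the transport plan would be useful. We have also not optimized the constants or the rate. Any improvement of Lemmas 3 and 4, for instance for data of low intrinsic dimension, passes linearly into Theorem 2.

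# References

- I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. arXiv:1905.02199, 2019.
- C. Duan, Y. Jiao, H. Lin, W. Ma and J. Z. Yang. Unsupervised transfer learning via adversarial contrastive training. arXiv:2408.08533, 2024. Later titled *Adv-SSL: Adversarial self-supervised representation learning with theoretical guarantees*.
- R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40:40–50, 1969.
- T. Galanti, A. György and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022. arXiv:2112.15121.
- R. Hong and A. Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.
- W. Huang, M. Yi, X. Zhao and Z. Jiang. Towards the generalization of contrastive self-supervised learning. *ICLR*, 2023. arXiv:2111.00743.
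- Y. Jiao, W. Ma, D. Sun, H. Wang and Y. Wang. Distribution matching for self-supervised transfer learning. arXiv:2502.14424, version of February 2025.
- Y. Jiao, W. Ma, D. Sun, H. Wang and Y. Wang. Bringing generative learning to representation learning: Self-supervised transfer learning as distribution matching. Revised version of arXiv:2502.14424, 2026a.
- Y. Jiao, W. Ma, H. Qi and D. Sun. Learning a flow to self-supervised representations. arXiv:2609.29350, 2026b.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018. arXiv:1802.03620.

# A Notation List

| Symbol | Description | Reference |
|---|---|---|
| $\mathcal L^*$, $B$ | optimal population loss; bound on encoders | Section 2.1 |
| $m$ | size of the smallest labeled class | Section 2.2 |
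| $\ell(f)$ | target loss against $g_0,\dots,g_K$ | Section 3.1 |
| $U_f$, $S_k$ | poorly aligned images; $\widetilde C_k\setminus U_f$ | Section 3.1 |
| $r$, $\Lambda$, $\theta$ | $R/80$, $M^2/r^2$, $r/(4B)$ | Section 3.1 |
| $\kappa$, $c_0$ | positive constants | (3), (4) |

# B Population Theorem

*Proof of Theorem 1.* If $x\in U_f$, two random views of $x$ have representations more than $r$ apart with probability at least $M^{-2}$. So $\ell(f)\ge\mathcal L_T(f,0)\ge r^2M^{-2}\,\mathbb P_T(U_f)$. Together with $\mathbb P(X\notin\widetilde C_Y)\le1-\sigma$, this gives (5). Now suppose $\ell(f)\le c_0$.

*Every center is occupied.* Fix $j\ge1$. Suppose no image in $\bigcup_kS_k$ has a view that $f$ maps within $r$ of $R\mathbf c_j$. Then $g_j(f(A_1(X)))$ vanishes when $X\in S_Y$, and it is at most $r$ otherwise. By (3), (5) and (4),
$$\ell(f)\ge\mathcal L_T(f,g_j)\ge\lambda\{\kappa-r(1+\Lambda)c_0\}>c_0,$$
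a contradiction. So there are a class $k(j)$, an image $x_j\in S_{k(j)}$ and a view $y_j$ of $x_j$ with $\|f(y_j)-R\mathbf c_j\|\le r$.

*The rest of the class lies nearby.* Let $x\in S_{k(j)}$ and $A\in\mathcal A$. Choose views $y$ of $x$ and $y'$ of $x_j$ with $\|y-y'\|\le\delta$. The successive distances in the chain
$$f(A(x)),\quad f(y),\quad f(y'),\quad f(y_j),\quad R\mathbf c_j$$
are at most $r$, $R/5$, $r$ and $r$. These add up to $R/4-r$.

*Counting.* Distinct centers are $\sqrt2R$ apart, so $f(x_j)$ cannot be within $R/4$ of two of them. Hence $j\mapsto k(j)$ is injective, and is therefore a permutation. Take $\tau$ to be its inverse. ∎

Let $\widehat{\mathbb P}_k$ be the empirical law of the labeled images of class $k$.

**Lemma 1.** *Suppose $f$ is admissible, (6) holds, and $\widehat{\mathbb P}_k(S_k^c)\le2\theta$ for every $k$. Then $G_f=k$ on $S_k$ for every $k$.*

*Proof.* Write $z_k=R\mathbf c_{\tau(k)}$. Every representation is within $2B$ of $z_k$, so $\|\hat\mu_k-z_k\|\le R/4-r+2\theta\cdot2B=R/4$. For $x\in S_k$ we have $\|f(x)-z_k\|\le R/4$ and $\|f(x)\|\le5R/4$. Thus, for $l\ne k$,
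$$f(x)^\top(\hat\mu_k-\hat\mu_l)\ \ge\ f(x)^\top(z_k-z_l)-\frac{5R}4\cdot\frac R2\ \ge\ R^2\Big(1-\frac{\sqrt2}4-\frac58\Big)>0.\qquad∎$$

# C Sample Theorem

## C.1 Error Decomposition

Let $\nu$ be the law on $[0,1]^{2d}$ of a pair of source views. Let $\hat\nu$ and $\widehat{\mathbb P}_{\mathcal R}$ be the empirical laws used in $\widehat{\mathcal L}$. Define
$$\mathcal E_{\rm sta}=\mathcal W(\hat\nu,\nu)+\mathcal W(\widehat{\mathbb P}_{\mathcal R},\mathbb P_{\mathcal R}),\qquad\mathcal E_{\rm app}=\sup_{f\in\mathcal F}\ \inf_{\bar f\in\widehat{\mathcal F}}\ \sup_{x\in[0,1]^d}\|f(x)-\bar f(x)\|.$$

**Lemma 2.** $\ \ell(\hat f)\lesssim\mathcal L^*+\mathcal E_{\rm sta}+\mathcal E_{\rm app}+\epsilon_1+\epsilon_2$.

*Proof.* For $g\in\widehat{\mathcal G}$, the function $H_g$ is $(4B+\lambda L_2)$-Lipschitz in each argument on the ball of radius $B$. Admissible encoders and augmentations are Lipschitz too. So, uniformly over $g\in\widehat{\mathcal G}$ and admissible $f,\bar f$,
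$$\begin{aligned}
|\mathcal L_T(f,g)-\mathcal L(f,g)|&\lesssim\mathcal W(\mathbb P_T,\mathbb P_S),\\
|\widehat{\mathcal L}(f,g)-\mathcal L(f,g)|&\lesssim\mathcal E_{\rm sta},\\
|\mathcal L(\bar f,g)-\mathcal L(f,g)|&\lesssim\sup\nolimits_x\|\bar f(x)-f(x)\|.
\end{aligned}$$
Also $\mathcal W(\mathbb P_T,\mathbb P_S)\le\epsilon_1+K\sqrt d\,\epsilon_2$. To see this, take a 1-Lipschitz $h$ with $h(0)=0$, so that $|h|\le\sqrt d$ on the cube, and integrate it against
$$\mathbb P_T-\mathbb P_S=\sum_kp_T(k)\{\mathbb P_T(k)-\mathbb P_S(k)\}+\sum_k\{p_T(k)-p_S(k)\}\mathbb P_S(k).$$

Since $g_0,\dots,g_K\in\widehat{\mathcal G}$, it follows that
$$\ell(\hat f)\le\sup_{g\in\widehat{\mathcal G}}\widehat{\mathcal L}(\hat f,g)+C(\mathcal E_{\rm sta}+\epsilon_1+\epsilon_2).$$
For any $f\in\mathcal F$ and $\bar f\in\widehat{\mathcal F}$, minimality of $\hat f$ gives
$$\sup_{g\in\widehat{\mathcal G}}\widehat{\mathcal L}(\hat f,g)\le\sup_{g\in\widehat{\mathcal G}}\widehat{\mathcal L}(\bar f,g)\le\sup_{g\in\widehat{\mathcal G}}\mathcal L(f,g)+C\Big(\mathcal E_{\rm sta}+\sup_x\|\bar f(x)-f(x)\|\Big).$$
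Finally $\mathcal L(f,g)\le L_2\,\mathcal L(f,g/L_2)\le L_2\,\mathcal L(f)$. Take the infimum over $\bar f$, and then over $f$. ∎

## C.2 The Stochastic Error

**Lemma 3.** *If $\hat\mu$ is the empirical law of $n$ independent draws from a law $\mu$ on $[-b,b]^q$, then $\mathbb E\,\mathcal W(\hat\mu,\mu)\le C(b,q)\,n^{-1/(q+2)}$.*

*Proof.* Divide the cube into $N^q$ equal cells $E$. A 1-Lipschitz $h$ with $h(0)=0$ is bounded by $b\sqrt q$. On each cell it is within $b\sqrt q/N$ of its value at the cell's center. Hence
$$\mathcal W(\hat\mu,\mu)\le b\sqrt q\,\Big\{\frac2N+\sum_E|\hat\mu(E)-\mu(E)|\Big\}.$$
By Cauchy–Schwarz, the sum has expectation at most $\sum_E\sqrt{\mu(E)/n}\le\sqrt{N^q/n}$. Take $N=\lceil n^{1/(q+2)}\rceil$. ∎

Taking $q=2d$ and $q=d^*$ gives $\mathbb E_S\,\mathcal E_{\rm sta}\lesssim n_S^{-1/(2d+2)}$.

## C.3 The Approximation Error

**Lemma 4.** *There is $C_0(d,d^*)$ such that (2) implies $\mathcal E_{\rm app}\lesssim(W_1D_1)^{-1/d}$.*

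*Proof.* For $f\in\mathcal F$ and an integer $N\ge1$, define on the cube
$$\bar f(x)=\int_0^1f\big(\lfloor Nx+t\mathbf 1\rfloor/N\big)\,dt,$$
with the floor taken coordinatewise. Rounding moves each coordinate by at most $1/N$, so $\|\bar f(x)-f(x)\|\le L\sqrt d/N$. The floor is monotone and $\int_0^1\lfloor a+t\rfloor\,dt=a$, so
$$\|\bar f(x)-\bar f(y)\|\le\frac LN\sum_i\int_0^1\big|\lfloor Nx_i+t\rfloor-\lfloor Ny_i+t\rfloor\big|\,dt=L\|x-y\|_1\le L_1\|x-y\|.$$
Grouping the values of $t$ by the grid point they produce gives
$$\bar f(x)=\sum_{v\in\{0,\dots,N\}^d}f(v/N)\,\chi(v-Nx),\qquad\chi(y)=\big(1+\min\{0,y_1,\dots,y_d\}-\max\{0,y_1,\dots,y_d\}\big)_+,$$
because $\chi(y)$ is the length of $\{t\in[0,1):y_i\le t<y_i+1\text{ for all }i\}$. For every $x\in\mathbb R^d$ the weights are lengths of disjoint subsets of $[0,1)$. The sum therefore has norm at most $R\le B_1$.

Since $\max\{a,b\}=a+(b-a)_+$ and $a=a_+-(-a)_+$, the function $\chi$ is a ReLU network whose width $w$ and depth $s$ depend only on $d$. Reserve $2d+2d^*$ neurons in each layer to carry $x$ and a running sum. In each block of $s$ layers, use the other neurons to compute copies of $\chi$ side by side, and add the corresponding terms to the sum. This accommodates
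$$\lfloor D_1/s\rfloor\,\lfloor(W_1-2d-2d^*)/w\rfloor$$
terms. If $C_0$ is large enough, this number is at least $2^d$ and at least $W_1D_1/(4sw)$. Take the largest $N$ for which $(N+1)^d$ terms fit. Then $\bar f\in\widehat{\mathcal F}$ and $N\gtrsim(W_1D_1)^{1/d}$. ∎

## C.4 Proof of Theorem 2

Lemmas 2–4 give $\mathbb E_S\,\ell(\hat f)\lesssim\rho$. It remains to account for the labeled sample. For admissible $f$, define
$$I=\mathbb 1\Big\{\max_k\widehat{\mathbb P}_k(\widetilde C_k^{\,c})>\theta\Big\},\qquad J(f)=\mathbb 1\Big\{\ell(f)\le c_0,\ \max_k\widehat{\mathbb P}_k(U_f)>\theta\Big\}.$$
Then
$$\mathrm{Err}(G_f)\le1-\sigma+(\Lambda+c_0^{-1})\,\ell(f)+I+J(f).\tag{7}$$
Indeed, the right side is at least $1$ unless $\ell(f)\le c_0$ and $I=J(f)=0$. In that case Theorem 1 and Lemma 1 apply, so errors occur only when $X\notin S_Y$, and (5) gives (7).

For a fixed set $E$ with $\mathbb P_T(k)(E)\le\theta/2$, Chebyshev's inequality gives
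$$\mathbb P\{\widehat{\mathbb P}_k(E)>\theta\}\le\frac{4\,\mathbb P_T(k)(E)}{\theta^2m}.$$
By (4), this applies to $E=\widetilde C_k^{\,c}$. When $\ell(f)\le c_0$ it also applies to $E=U_f$, because $\mathbb P_T(k)(U_f)\le\Lambda\ell(f)/p$. Summing over $k$,
$$\mathbb E_TI\lesssim(1-\sigma)/m,\qquad\mathbb E_TJ(f)\lesssim\ell(f)/m.$$
The two samples are independent, so $\mathbb E_T\mathbb E_SJ(\hat f)\lesssim\rho/m$.

Put $f=\hat f$ in (7) and average over the source sample. Since $I$ does not depend on that sample,
$$\mathbb E_S\,\mathrm{Err}(G_{\hat f})\le1-\sigma+C\rho+I+\mathbb E_SJ(\hat f).$$
Applying $\mathbb E_T$ proves the second claim. By Markov's inequality, $I=0$ and $\mathbb E_SJ(\hat f)\le\rho$ both hold with probability at least $1-C/m$. This proves the first claim. ∎

## C.5 Proof of Corollary 1

Let $\Pi$ be the projection onto the closed ball of radius $R$ about the origin. Under Assumption 4, the encoder $f=\Pi\circ T\circ\varphi$ belongs to $\mathcal F$. It is almost surely constant on the views of $X_S$, and $f(X_S)\sim\mathbb P_{\mathcal R}$. Thus $\mathcal L^*=\mathcal L(f)=0$.

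Since $(W_1D_1)^{-1/d}\lesssim n_S^{-1/(2d+4)}$, Assumption 3 gives $\rho\lesssim n_S^{-\min\{1/(2d+4),\,\alpha,\,\beta\}}$. Now apply Theorem 2. ∎
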